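\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\h}{\overline h}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Convergence and oscillation of penalized minimizers in capacity constrained transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Korman, McCann and Seis penalize the marginals in capacity constrained transport with weight $1/\eps$ and recover optimal plans along subsequences. For bounded costs, marginals bounded above and away from zero on compact sets, and a large constant capacity $K$, we show that the sets of penalized and exact minimizers lie within $O(\sqrt{\eps K})$ of each other in $L^1$. The scale $K\sim1/\eps$ is sharp: for uniform marginals on $[0,1]$ and any capacities with $\eps K\to\infty$, there is a polynomial cost for which no choice of penalized minimizers converges, even weakly. Without a capacity constraint, this happens for almost every member of an explicit one-parameter family of polynomial costs, with either the quadratic or the Kullback--Leibler penalty.
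\end{abstract}

\section{Introduction}

Let $f$ and $g$ be probability densities on compact sets $X\subset\R^m$ and $Y\subset\R^{m'}$, let $c\in L^1(X\times Y)$ be a cost, and let $0\le\h\in L^\infty(X\times Y)$ be a capacity. Write $\la h\ra_x=\int h\,dy$ and $\la h\ra_y=\int h\,dx$. In {\em capacity constrained transport} one minimizes $\iint ch$ among the densities $0\le h\le\h$ with $\la h\ra_x=f$ and $\la h\ra_y=g$. We assume that such densities exist, and denote the set of minimizers by $M_0$.

\medskip

Korman, McCann and Seis \cite{KMS} derived Levin's duality theorem for this problem from the penalized functional
\begin{equation}\label{pen}
I^\eps(h)=\iint ch+\frac1{2\eps}\|\la h\ra_x-f\|_2^2+\frac1{2\eps}\|\la h\ra_y-g\|_2^2 .
\end{equation}
Let $M_\eps$ be the set of its minimizers subject to $0\le h\le\h$. By \cite[Lemmas 2 and 5]{KMS}, this set is nonempty, its elements share their marginals, and every weak-$\star$ limit point as $\eps\downarrow0$ belongs to $M_0$. A second limit, $\h\uparrow\infty$, leads to Kantorovich's problem \cite{KMS2}. We ask how far the statement about limit points can be improved to a statement about limits.

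\medskip

For a fixed capacity it can be improved a great deal. Below, $d_H$ denotes the Hausdorff distance induced by the $L^1$ norm, or by the total variation norm for measures.

\begin{theorem}[Convergence]\label{T1}
Under the assumptions above, $d_H(M_\eps,M_0)\to0$ as $\eps\downarrow0$. If moreover $c$ is bounded and $0<\ell\le f(x)g(y)\le\h(x,y)/2$ on $X\times Y$, then
\begin{equation}\label{rate}
d_H(M_\eps,M_0)\le C\sqrt{\eps\|\h\|_\infty}\qquad\mbox{for }0<\eps\le1,
\end{equation}
where $C$ depends only on $\|c\|_\infty$, $\ell$, $|X|$ and $|Y|$.
\end{theorem}

In particular, every optimal plan is the strong limit of a full family of penalized minimizers. The estimate \eqref{rate} remains useful for growing capacities as long as $\eps\|\h\|_\infty\to0$. Our main result is that beyond this scale even weak convergence can fail, for uniform marginals and a polynomial cost in one dimension.

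\medskip

Take $X=Y=[0,1]$ and $f=g=1$. For irrational $\theta\in(0,1)$ and continuous $\varphi$, put
\begin{equation}\label{cost}
\begin{split}
c(x,y)&=k_\theta(x,y)+\varphi(x),\\
k_\theta(x,y)&=\Big((y-x)^2-\big(\tfrac\theta2\big)^2\Big)^2\Big((y-x)^2-\big(1-\tfrac\theta2\big)^2\Big)^2 .
\end{split}
\end{equation}
For $0\le\lambda\le1$, let $\pi_\lambda$ be the plan which sends the fraction $\lambda$ of the mass at $x$ to $x+\theta/2$ and the rest to $x-\theta/2$, modulo $1$. Whatever $\varphi$ is, these are exactly the optimal plans of the unconstrained problem.

We use constant capacities $\h=K\in[2,\infty]$. When $K=\infty$, the competitors in \eqref{pen} are the finite nonnegative measures on $[0,1]^2$ with absolutely continuous marginals. We also allow other penalties. An {\em entropy} is a convex, lower semicontinuous, superlinear function $F:[0,\infty)\to[0,\infty]$ which is $C^2$ near $1$, with $F(1)=0$ and $F''(1)=1$. It defines
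\begin{equation}\label{penF}
I^\eps(\pi)=\int c\,d\pi+\frac1\eps\int_0^1F(\la\pi\ra_x)\,dx+\frac1\eps\int_0^1F(\la\pi\ra_y)\,dy .
\end{equation}
The choice $F(t)=(t-1)^2/2$ gives \eqref{pen}, and $F(t)=t\log t-t+1$ gives the Kullback--Leibler penalty. Minimizers exist by the direct method. Weak convergence is understood against continuous functions.

\begin{theorem}[Oscillation]\label{T2}
Let $c=k_\theta(x,y)+x$, and let capacities $K_\eps\in[2,\infty]$ be given. The following statements hold for every choice of minimizers $\pi^\eps$ of \eqref{pen} with capacity $K_\eps$.
\begin{itemize}
\item[(a)] If $K_\eps\to\infty$ and $\eps K_\eps\to0$, then $\pi^\eps$ converges weakly to $\pi_{1/2}$ for every irrational $\theta$.
\item[(b)] If $\eps K_\eps\to\infty$, then both $\pi_{1/3}$ and $\pi_{2/3}$ are weak limit points of $\pi^\eps$ as $\eps\downarrow0$, for all $\theta$ in a dense $G_\delta$ set which depends only on the capacities.
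\item[(c)] If $K_\eps\ge e^{1/\eps}$, in particular if there is no capacity constraint, then both are weak limit points for Lebesgue almost every $\theta$.
\end{itemize}
Parts (b) and (c) remain true for \eqref{penF} with any entropy $F$, and with $x$ replaced by any absolutely continuous $\varphi(x)$ such that $\varphi(0)\ne\varphi(1)$.
\end{theorem}

For example, the number $\theta$ with partial quotients $2^{n!}$ has the property in (b) for $K_\eps=\eps^{-s}$ with any $s>1$. The borderline case $K_\eps\asymp1/\eps$ is not treated here.

\medskip

If $\varphi$ is periodic, its smoothness becomes decisive, and the oscillation can sweep out all optimal plans. Let $q_n$ be the denominators of the continued fraction of $\theta$, and set $\tau=\limsup\log q_{n+1}/\log q_n\in[1,\infty]$. Liouville numbers are those with $\tau=\infty$. We write $C^r(\T)$ for the H\"older spaces on $\T=\R/\Z$.

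\begin{theorem}[Smoothness threshold]\label{T3}
Let $\theta$ be irrational. Consider the quadratic penalty with $K=\infty$ and the cost \eqref{cost}, where $\varphi\in C(\T)$ has mean zero.
\begin{itemize}
\item[(a)] If $\varphi\in C^r(\T)$ for some $r>\tau$, then $M_\eps$ converges in $d_H$ to $\{\pi_\lambda:0\le\lambda\le1\}$.
\item[(b)] There is a $\varphi$, belonging to $C^r(\T)$ for all $r<\tau$, with the following property. For each $\lambda\in[0,1]$ there is a sequence $\eps\downarrow0$ along which every choice of minimizers converges weakly to $\pi_\lambda$.
\end{itemize}
\end{theorem}

Without a capacity, \eqref{penF} is an unbalanced transport problem \cite{Benamou,LMS}. On finite spaces, the quadratically penalized problem has a piecewise affine path of minimizers that ends at an optimal plan \cite{Chapel}. We know of no published example, for either of the two penalties named above, in which every choice of minimizers fails to converge. Comparable behavior is known for Gibbs measures at zero temperature \cite{vER,CH}, where the interaction is built scale by scale. The proof of Theorem~\ref{T3}(b) is of that kind, whereas in Theorem~\ref{T2} the scales come from the continued fraction of a single parameter.

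\medskip

Several of our tools have earlier sources. Plans carried by two graphs that differ by an irrational rotation were used by Ambrosio and Pratelli \cite{AP}, and later in \cite{BLS}, for counterexamples with costs that are infinite off these graphs. The parabola behind the values $1/3$ and $2/3$ goes back to Ostrowski's study of sums of fractional parts \cite{Ostrowski}. Theorem~\ref{T1} is a counterpart of the Lipschitz dependence of the solution set of a finite linear program on its right-hand side \cite{MS}. Its square root has discrete relatives in the bound of \cite{HMSSY} on feedback arc sets of Eulerian digraphs, which suggested Lemma~\ref{Lcyc}, and in discrete tomography \cite{vanDalen}.

\medskip

Section~\ref{S2} explains the mechanism on a finite cycle. The three theorems are proved in Sections~\ref{S3}, \ref{S4} and~\ref{S5}.

\section{Finite-dimensional transport on a cycle}\label{S2}

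This section serves only as motivation. Place a unit source and a unit sink at each point of $\Z/N\Z$, with $N$ even. Source $i$ may ship to the sinks $i$ and $i+1$, in both cases at the cost $\varphi_i$, where $\sum\varphi_i=0$. A feasible plan moves the same fraction $\lambda\in[0,1]$ forward at every site, and all these plans are optimal.

If a plan has marginals $\mu$ and $\nu$, its penalized cost is, up to a constant,
\[
\frac1{2\eps}|\mu-(1-\eps\varphi)|^2+\frac1{2\eps}|\nu-1|^2 .
\]
Let $\lambda_i$ be the amount that sink $i$ receives from source $i-1$. The expression above vanishes exactly when $\nu=1$ and
\[
\lambda_{i+1}-\lambda_i=-\eps\varphi_i,\qquad0\le\lambda_i\le1 .
\]
Thus $\lambda_i=\mathrm{const}-\eps\Phi_i$, where $\Phi_i=\varphi_0+\dots+\varphi_{i-1}$. The constant ranges over an interval of length $1-\eps\osc\Phi$, where $\osc=\sup-\inf$. As $\eps\downarrow0$ we recover all optimal plans, as in Theorem~\ref{T1}. At $\eps=1/\osc\Phi$, however, only one plan remains.

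For the linear function $\varphi_i=(i+\frac12)/N-\frac12$, $0\le i<N$, this happens at $\eps=8/N$, and the remaining plan is
\[
\lambda_i=4\,\frac iN\Big(1-\frac iN\Big).
\]
For large $N$ it moves about two thirds of the mass. If the cycle is traversed in the opposite direction, the parabola is turned over and the fraction is one third.

\medskip

An irrational rotation contains such a picture at infinitely many scales. In the variable $q_nx$ it becomes a very small rotation, whose direction alternates with $n$. If the $(n+1)$st partial quotient of $\theta$ dominates the earlier ones, it takes the place of $N$ in the critical value of $\eps$. A new difficulty is that the cost \eqref{cost} lets mass leave the two preferred routes at a small price. We control this by constructing a competitor so cheap that a minimizer cannot afford any deviation which would disturb the parabola.

\section{Proof of the convergence theorem}\label{S3}

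For $h_\eps\in M_\eps$ put $\eta_\eps=\|\la h_\eps\ra_x-f\|_1+\|\la h_\eps\ra_y-g\|_1$. This number does not depend on the choice of $h_\eps$. Theorem~\ref{T1} follows by combining two propositions.

\begin{prop}\label{P1}
We have $\eta_\eps\to0$. Under the additional hypotheses of Theorem~\ref{T1}, $\eta_\eps\le C\eps$ for $\eps\le1$, where $C$ depends only on $\|c\|_\infty$, $\ell$, $|X|$ and $|Y|$.
\end{prop}

\begin{prop}\label{P2}
We have $d_H(M_\eps,M_0)^2\le8|X||Y|\,\|\h\|_\infty\,\eta_\eps$.
\end{prop}

The first is a variant of the coercivity estimate in \cite{KMS2}.

\begin{proof}[Proof of Proposition~\ref{P1}]
Comparison with an element of $M_0$ bounds the penalty terms of $I^\eps(h_\eps)$ by $\iint|c|\h$. Hence $\eta_\eps=O(\sqrt\eps)$.

For the second claim, let $u=(\la h_\eps\ra_x-f)/\eps$, $v=(\la h_\eps\ra_y-g)/\eps$ and $r=c+u+v$. The first variation gives $\iint r(h-h_\eps)\ge0$ whenever $0\le h\le\h$. Choosing $h=fg(1-\sgn r)$, we find
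\[
\iint|r|fg\le\iint r(fg-h_\eps)=\iint c(fg-h_\eps)-\eps\|u\|_2^2-\eps\|v\|_2^2 .
\]
The mass of $h_\eps$ is at most $1+\eps|X|^{1/2}\|u\|_2$, so the right-hand side is at most $2\|c\|_\infty+\|c\|_\infty^2|X|/4$. Therefore $\iint|u+v|\le C$. Since $\int u=\int v$, we have $\iint(u+v)=(|X|+|Y|)\int u$, which bounds these two integrals. Integrating $u+v$ in one variable at a time now bounds $\|u\|_1+\|v\|_1=\eta_\eps/\eps$.
\end{proof}

For Proposition~\ref{P2} we need to know that a bounded function with small marginals is close to a part of itself with zero marginals.

\begin{lemma}[Extracting a circulation]\label{Lcyc}
Let $|D|\le K$ on $X\times Y$, and put $\eta=\|\la D\ra_x\|_1+\|\la D\ra_y\|_1$. There is a function $0\le\vartheta\le1$ such that both marginals of $\vartheta D$ vanish and
\[
\|(1-\vartheta)D\|_1^2\le8|X||Y|K\eta .
\]
\end{lemma}

\begin{proof}
For bounded $u(x)$ and $v(y)$, consider $\iint(1-\vartheta)|D|+\vartheta D(u-v)$. It is affine and continuous in $(u,v)$, and affine and weak-$\star$ continuous on the compact convex set $\{0\le\vartheta\le1\}$. By the minimax theorem \cite{Sion}, the minimum over $\vartheta$ and the supremum over $(u,v)$ can be exchanged. So the least value of $\|(1-\vartheta)D\|_1$, among those $\vartheta$ for which $\vartheta D$ has zero marginals, equals
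\begin{equation}\label{sup}
\sup_{u,v}\iint\min\{|D|,\,D(u-v)\}.
\end{equation}

Fix $u$, $v$ and $L>0$. Let $\nu$ be the distribution of $v$ under normalized Lebesgue measure on $Y$. Define a nondecreasing $1$-Lipschitz function $\chi$ by
\[
\chi'(t)=\min\{1,\,L\nu([t-1,t+1])\}.
\]
Since $\int\chi'\le2L$, we may take $|\chi|\le L$. We claim that
\begin{equation}\label{chi}
\chi(s')-\chi(s)\ge\min\{1,s'-s\}\qquad\mbox{if }\nu([s,s'])\ge1/L .
\end{equation}
Indeed, choose a measure $\nu'\le\nu$ on $[s,s']$ of mass $1/L$. Then $\chi'(t)\ge L\nu'([t-1,t+1])$. For each $w\in[s,s']$, the set $[w-1,w+1]\cap[s,s']$ has length at least $\min\{1,s'-s\}$, and Fubini's theorem gives \eqref{chi}.

Let $B$ be the set of $(x,y)$ for which the closed interval between $u(x)$ and $v(y)$ has $\nu$-measure less than $1/L$. For fixed $x$, the corresponding values of $v$ have $\nu$-measure at most $1/L$ on each side of $u(x)$. Hence $|B|\le2|X||Y|/L$. Moreover,
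\[
\min\{|D|,\,D(u-v)\}\le D\,\big(\chi(u)-\chi(v)\big)+K1_B .
\]
Where $D(u-v)\le0$, this holds because $0\le\chi'\le1$. Elsewhere the first term on the right is nonnegative, and \eqref{chi} applies outside $B$. Thus \eqref{sup} is at most $L\eta+2K|X||Y|/L$. Optimizing in $L$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Take any $h_\eps\in M_\eps$ and $h_0\in M_0$, and apply Lemma~\ref{Lcyc} to $D=h_\eps-h_0$. The functions $h_0+\vartheta D$ and $h_\eps-\vartheta D$ lie between $0$ and $\h$, and have the marginals of $h_0$ and $h_\eps$, respectively. Minimality of $h_0$ gives $\iint c\vartheta D\ge0$, and minimality of $h_\eps$ gives the reverse inequality. Hence $h_0+\vartheta D\in M_0$ and $h_\eps-\vartheta D\in M_\eps$. The first lies at distance $\|(1-\vartheta)D\|_1$ from $h_\eps$, and the second at the same distance from $h_0$.
\end{proof}

\section{Proof of the oscillation theorem}\label{S4}

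We regard $x$ and $z=y+\theta/2$ as points of $\T$, and put
\[
\Delta=\dist_{\T}\big(z-x,\{0,\theta\}\big).
\]
As functions of $y-x\in[-1,1]$, both $k_\theta$ and $\Delta^2$ vanish at the same four points, to exactly second order. Thus
\begin{equation}\label{comp}
C^{-1}\Delta^2\le k_\theta\le C\Delta^2 .
\end{equation}
From now on, constants may depend on $\theta$, $\varphi$ and $F$. For $\alpha\in\T$ and a measurable function $\lambda:\T\to[0,1]$, define a measure $\pi[\lambda,\alpha]$ by
\[
\int\xi(x,z)\,d\pi[\lambda,\alpha]=\int_\T\big(1-\lambda(z)\big)\xi(z,z)+\lambda(z)\,\xi(z-\alpha,z)\,dz .
\]
Its second marginal is $1$, and its first marginal is
\begin{equation}\label{marg}
1+\lambda(x+\alpha)-\lambda(x).
\end{equation}
Every nonnegative measure on $\{\Delta=0\}$ with second marginal $1$ has the form $\pi[\lambda,\theta]$. If its first marginal is also $1$, then $\lambda$ is invariant under an irrational rotation and hence constant. So the plans $\pi_\lambda$ are the only ones on $\{\Delta=0\}$ with uniform marginals. Since $\int\varphi(x)\,d\pi$ is determined by the first marginal, they are the unconstrained optimal plans.

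\medskip

Let $\theta=[0;a_1,a_2,\dots]$ have the convergents $p_n/q_n$, and put
\[
\delta_n=q_n\theta-p_n,\qquad\Sigma_n=a_1+\dots+a_n .
\]
We use the standard relations $q_{n+1}=a_{n+1}q_n+q_{n-1}$ and
\begin{equation}\label{cf}
p_{n+1}q_n-p_nq_{n+1}=(-1)^n,\qquad q_{n+1}\le\frac{(-1)^n}{\delta_n}\le q_{n+1}+q_n ,
\end{equation}
see \cite{Khinchin}. When $n$ is understood, we write $q=q_n$, $Q=q_{n+1}$ and $\delta=\delta_n$. Parts (b) and (c) of the theorem rest on the following proposition.

\begin{prop}\label{P3}
Let $F$ be an entropy, and let $\varphi$ be absolutely continuous with $J=\varphi(1)-\varphi(0)\ne0$. Suppose that $\Sigma_n/a_{n+1}\to0$ as $n\to\infty$ along a sequence of indices of one parity. Then there are numbers
\[
\eps_n=\frac{8+o(1)}{|J|\,a_{n+1}}
\]
with the following property. If $K_n\in[2,\infty]$ and $\eps_nK_n/q_n^2\to\infty$, then any minimizers of $I^{\eps_n}$ with capacity $K_n$ converge weakly along this sequence. The limit is $\pi_{2/3}$ if $(-1)^nJ>0$, and $\pi_{1/3}$ otherwise.
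\end{prop}

\begin{proof}[Proof of Theorem~\ref{T2}]
(a) We use the uniqueness theorem of Korman and McCann \cite{KM}. For a bounded, compactly supported capacity, the optimal plan is unique if $c$ is bounded and, outside a closed null set, is $C^2$ with $\det D^2_{xy}c\ne0$. Our cost qualifies, since $\partial_x\partial_yc$ vanishes only on finitely many lines. Let $h^K$ be the optimal plan with capacity $K<\infty$. It minimizes $\iint k_\theta h$, so by uniqueness it is symmetric in $x$ and $y$. Comparison with the density that equals $K$ where $z-x\in[0,1/K]$ shows that $\iint k_\theta h^K\to0$ as $K\to\infty$. Every weak limit point is therefore a symmetric plan $\pi_\lambda$, that is, $\pi_{1/2}$. By \eqref{rate}, $\|\pi^\eps-h^{K_\eps}\|_1\to0$.

\medskip

(b) The function $\omega(t)=\inf\{\eps K_\eps:\eps\le t^{-1/2}\}$ tends to infinity with $t$. For an integer $l$, consider the irrational $\theta$ such that
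\[
a_{n+1}\ge l\,\Sigma_n\qquad\mbox{and}\qquad\omega(a_{n+1})\ge l\,q_n^2
\]
hold for some even $n\ge l$ and also for some odd $n\ge l$. This set is relatively open in the irrationals. It is dense, because any finite string of partial quotients can be extended to satisfy the conditions. The intersection over $l$ is a dense $G_\delta$ set. For $\theta$ in this set, Proposition~\ref{P3} applies along a sequence of each parity, since $\eps_n\le a_{n+1}^{-1/2}$ eventually.

In the example $a_n=2^{n!}$ we have $q_n\le\prod_{i\le n}(a_i+1)\le2^{3\,n!}$. So $\Sigma_n$ and $q_n^2$ grow more slowly than every positive power of $a_{n+1}$, and Proposition~\ref{P3} applies with $K_\eps=\eps^{-s}$ for any $s>1$.

\medskip

(c) We need two results from the metric theory of continued fractions. The Borel--Bernstein theorem \cite[Theorem 30]{Khinchin} concerns an arbitrary positive sequence $w_n$. It says that, for almost every $\theta$, the inequality $a_n\ge w_n$ holds infinitely often if $\sum1/w_n=\infty$, and finitely often otherwise. The theorem of Diamond and Vaaler \cite{DV} gives
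\begin{equation}\label{DV}
\Sigma_n-\max_{i\le n}a_i=O(n\log n)\qquad\mbox{for almost every }\theta .
\end{equation}
For $n\ge3$, take $w_n=n\log n\log\log n$ on one parity class and $w_n=n^2$ on the other. Since $a_n\ge n^2$ only finitely often, almost every $\theta$ has a sequence of indices of each parity along which $a_{n+1}/(n\log n)\to\infty$. For large $n$ in such a sequence, \eqref{DV} at the index $n+1$ forces $a_{n+1}=\max_{i\le n+1}a_i$, and then gives $\Sigma_n=O(n\log n)=o(a_{n+1})$. Finally,
\[
\log q_n\le\sum_{i\le n}\log(1+a_i)\le\Sigma_n=o(1/\eps_n),
\]
so that $\eps_ne^{1/\eps_n}/q_n^2\to\infty$. Proposition~\ref{P3} again applies to both parities.
\end{proof}

It remains to prove Proposition~\ref{P3}. As in Section~\ref{S2}, we begin by absorbing $\varphi$ into the marginals.

\begin{lemma}[Completing the square]\label{Lsq}
Let $\varphi$ be continuous. For small $\eps$ there are a constant $g_\eps=1+O(\eps)$, a function $b_\eps=O(1)$ on $[0,1]$ with mean zero, and a functional $E^\eps\ge0$ that differs from $I^\eps$ by a constant, such that the following hold with $f_\eps=g_\eps(1-\eps b_\eps)$.
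\begin{itemize}
\item[(i)] If $\pi$ has the marginals $f_\eps$ and $g_\eps$, then $E^\eps(\pi)=\int k_\theta\,d\pi$.
\item[(ii)] If $E^\eps(\pi)\le1$, then
\[
\int\Delta\,d\pi+\|\la\pi\ra_x-f_\eps\|_1+\|\la\pi\ra_y-g_\eps\|_1\le C\sqrt{E^\eps(\pi)} .
\]
\item[(iii)] If $\varphi$ is absolutely continuous, then so is $b_\eps$, and $b_\eps'\to\varphi'$ in $L^1(0,1)$.
\end{itemize}
For the quadratic penalty and $\int\varphi=0$, we have $g_\eps=1$, $b_\eps=\varphi$ and
\begin{equation}\label{Equad}
E^\eps(\pi)=\int k_\theta\,d\pi+\frac1{2\eps}\|\la\pi\ra_x-(1-\eps\varphi)\|_2^2+\frac1{2\eps}\|\la\pi\ra_y-1\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Near $1$, the function $F'$ has an increasing $C^1$ inverse $P$ with $P(0)=P'(0)=1$. Set
\[
f_\eps=P\big(\eps(\gamma-\varphi)\big),\qquad g_\eps=P(-\eps\gamma),\qquad b_\eps=(1-f_\eps/g_\eps)/\eps .
\]
By the intermediate value theorem we can choose $\gamma=\gamma_\eps$ with $|\gamma|\le\|\varphi\|_\infty$ so that $\int f_\eps=g_\eps$. Then $b_\eps$ is uniformly bounded and has mean zero. Claim (iii) follows from $b_\eps'=\varphi'P'(\eps(\gamma-\varphi))/g_\eps$.

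Let $H(t,t_0)=F(t)-F(t_0)-F'(t_0)(t-t_0)\ge0$, and define
\[
E^\eps(\pi)=\int k_\theta\,d\pi+\frac1\eps\int H(\la\pi\ra_x,f_\eps)\,dx+\frac1\eps\int H(\la\pi\ra_y,g_\eps)\,dy .
\]
Up to a constant, $I^\eps-E^\eps$ equals $\gamma\int\la\pi\ra_x-\gamma\int\la\pi\ra_y=0$. Claim (i) and formula \eqref{Equad} are immediate. Convexity and $F''(1)=1$ give
\[
H(t,t_0)\ge C^{-1}\min\{|t-t_0|^2,|t-t_0|\}
\]
for all $t\ge0$ and all $t_0$ near $1$. This proves the bounds on the marginals in (ii), and in particular bounds the mass of $\pi$. The bound on $\int\Delta\,d\pi$ then follows from \eqref{comp} and the Cauchy--Schwarz inequality.
\end{proof}

We extend functions periodically from $[0,1)$. For a bounded function $b$ with mean zero, put
\[
R_qb(t)=\sum_{i=0}^{q-1}b\Big(\frac{t+i}q\Big).
\]
This is a function on $\T$ with mean zero. Let $G_qb$ be its primitive with mean zero. Then $\|G_qb\|_\infty\le\|R_qb\|_\infty$, and for $\zeta\in C^1(\T)$,
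\begin{equation}\label{parts}
\int_\T\zeta(qx)b(x)\,dx=\frac1q\int_\T\zeta\,R_qb=-\frac1q\int_\T\zeta'\,G_qb .
\end{equation}
The {\em profile} at the scale $n$ is the function
\[
\Lambda_{n,\eps}=-\frac{\eps}{q_n\delta_n}\,G_{q_n}b_\eps .
\]
It corresponds to $-\eps\Phi$ in Section~\ref{S2}. The next lemma shows that a profile of oscillation one leaves only one possible limit for plans with sufficiently small $E^\eps$.

\begin{lemma}[The profile determines the limit]\label{Lrig}
Let $\varphi$ be continuous, let $n\to\infty$ along a sequence, and let $\eps_n\to0$. Suppose that $\Lambda_{n,\eps_n}$ converges uniformly to a function $\Lambda$ with $\osc\Lambda=1$. If the nonnegative measures $\pi^n$ satisfy
\begin{equation}\label{small}
E^{\eps_n}(\pi^n)=o\big((qQ)^{-2}\big),
\end{equation}
then $\pi^n$ converges weakly to $\pi_\lambda$ with $\lambda=-\min\Lambda$.
\end{lemma}

\begin{proof}
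Let $U$ be the set where $z-x$ is closer to $\theta$ than to $0$ in $\T$. Let $\sigma_n$ be the image of $\pi^n|_U$ under the map $(x,z)\mapsto qz\in\T$. By Lemma~\ref{Lsq}(ii), every subsequence has a further subsequence along which $\pi^n$ converges weakly to some $\pi_\lambda$ and $\sigma_n$ to some $\sigma$. It suffices to identify $\lambda$.

The boundary of $U$ does not meet $\{\Delta=0\}$, so $\sigma(\T)=\lambda$. The second marginal of $\pi^n$ tends to $1$ in $L^1$, and multiplication by $q$ preserves Lebesgue measure on $\T$. Hence
\begin{equation}\label{box}
0\le\sigma\le dt .
\end{equation}

Fix $\zeta\in C^2(\T)$. Since $q\theta=\delta$ modulo $1$,
\[
\zeta(qz)-\zeta(qx)=\delta\,\zeta'(qz)\,1_U+O(\delta^2+q\Delta).
\]
We integrate this identity against $\pi^n$. By \eqref{cf}, \eqref{small} and Lemma~\ref{Lsq}(ii), both $q\int\Delta\,d\pi^n$ and the $L^1$ errors in the marginals are $o(|\delta|)$. Writing $\eps=\eps_n$ and using \eqref{parts}, we obtain
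\[
\delta\int\zeta'\,d\sigma_n=\eps g_\eps\int\zeta(qx)b_\eps(x)\,dx+o(|\delta|)=\delta g_\eps\int\zeta'\Lambda_{n,\eps}+o(|\delta|).
\]
Divide by $\delta$ and pass to the limit. The measure $\sigma-\Lambda\,dt$ has zero derivative and total mass $\lambda$, so $\sigma=(\Lambda+\lambda)\,dt$. By \eqref{box}, $0\le\Lambda+\lambda\le1$. As $\osc\Lambda=1$, this forces $\lambda=-\min\Lambda$.
\end{proof}

\begin{lemma}[The profile is a parabola]\label{Lpar}
Let $\varphi$ be absolutely continuous and $J=\varphi(1)-\varphi(0)$. As $\eps\to0$ and $q\to\infty$, at any relative rate,
\[
G_qb_\eps(t)\to\frac J2\Big(t^2-t+\frac16\Big)\qquad\mbox{uniformly on }[0,1].
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=t-\lfloor t\rfloor-\frac12$. For $0<t<1$, the distributional derivative of $x\mapsto\psi(qx-t)$ on $(0,1)$ is $q$ minus the sum of the unit masses at the points $(t+i)/q$. Integrating by parts against $b_\eps$ gives
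\[
R_qb_\eps(t)=\psi(t)\int_0^1b_\eps'\,dx+\int_0^1b_\eps'(x)\,\psi(qx-t)\,dx .
\]
By Lemma~\ref{Lsq}(iii), we may replace $b_\eps'$ by $\varphi'$ with a uniformly small error. The last integral then tends to zero uniformly in $t$, as one sees by approximating $\varphi'$ in $L^1$ by step functions. Thus $R_qb_\eps\to J\psi$ uniformly on $(0,1)$, and we take primitives.
\end{proof}

To verify \eqref{small} for minimizers, we need a good competitor. We build it from the rational rotation by the {\em next} convergent of $\theta$.

\begin{lemma}[Solving the difference equation]\label{Ldiff}
Let $b$ have mean zero and total variation $V$ on $\T$. Let $n\ge1$ and $\alpha=p_{n+1}/q_{n+1}$. There are functions $\Phi$ and $\rho$ on $\T$ such that
\[
\Phi(x+\alpha)-\Phi(x)=b(x)-\rho(x)
\]
and, for all $x\in[0,1]$,
\begin{equation}\label{Phi}
\Big|\int_0^x\rho\,\Big|\le\frac V{Q^2},\qquad\Big|\Phi(x)-\frac{G_qb(qx)}{q\delta}\Big|\le(\Sigma_n+4)V .
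\end{equation}
\end{lemma}

\begin{proof}
Put $S_N(x)=\sum_{i=0}^{N-1}b(x+i\alpha)$ and $G=G_qb$. We first recall the Denjoy--Koksma inequality (see \cite{Herman}) with its proof. For $0\le l\le n+1$ we have $|\alpha-p_l/q_l|\le q_l^{-2}$. So the points $x+i\alpha$, $0\le i<q_l$, can be assigned one each to the $q_l$ closed arcs cut out by $x+\Z/q_l$, each lying in its arc. Comparing each value of $b$ with the mean over that arc gives $|S_{q_l}|\le V$. In the same way $|R_qb|\le V$, so $G$ is $V$-Lipschitz and $|G|\le V$. By successive division, any $r<q_n$ is a sum of the numbers $q_0,\dots,q_{n-1}$, with $q_l$ used at most $a_{l+1}$ times. Therefore
\begin{equation}\label{short}
|S_r|\le\Sigma_nV\qquad\mbox{for }0\le r<q .
\end{equation}

Define
\[
\Phi=-\frac1Q\sum_{N=0}^{Q-1}S_N,\qquad\rho=\frac1QS_Q .
\]
The difference equation follows from $S_N(x+\alpha)=S_{N+1}(x)-b(x)$. The function $\rho$ has period $1/Q$ and mean zero, and $|\rho|\le V/Q$. This gives the first bound in \eqref{Phi}.

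For the second, let $\delta'=q\alpha-p_n=(-1)^n/Q$, and write $N<Q$ as $N=lq+r$ with $0\le r<q$. For $0\le j<l$ and $0\le i<q$, the point $x+(jq+i)\alpha$ lies in the arc of length $|\delta'|$ between
\[
x+\frac{ip_n}q+j\delta'\qquad\mbox{and}\qquad x+\frac{ip_n}q+(j+1)\delta' .
\]
These $lq$ arcs have disjoint interiors, because $l|\delta'|\le1/q$. Hence $S_{lq}(x)$ differs by at most $V$ from the sum of the means of $b$ over the arcs, which is
\[
\frac1{\delta'}\int_0^{l\delta'}R_qb\big(q(x+t)\big)\,dt=\frac{G(qx+lq\delta')-G(qx)}{q\delta'} .
\]
Replacing $lq$ by $N$ on the right changes it by at most $V$. Together with \eqref{short}, this gives
\[
\Big|S_N(x)-\frac{G(qx+N\delta')-G(qx)}{q\delta'}\Big|\le(\Sigma_n+2)V .
\]
Now average over $N$. The average of $G(qx+N\delta')$ is a Riemann sum of mesh $1/Q$ for $\int G=0$, so its modulus is at most $V/Q$. Thus
\[
\Big|\Phi(x)-\frac{G(qx)}{q\delta'}\Big|\le(\Sigma_n+3)V .
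\]
Finally, $|1/(q\delta')-1/(q\delta)|\le1$ by \eqref{cf}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P3}]
Put $A_n=1/(q|\delta|)$, so that $a_{n+1}\le A_n\le a_{n+1}+2$. By Lemma~\ref{Lsq}(iii), the total variation of $b_\eps$ on $\T$, including its jump at $0$, stays bounded as $\eps\downarrow0$. Let $\Phi$ and $\rho$ be given by Lemma~\ref{Ldiff} for $b=b_\eps$. The parabola in Lemma~\ref{Lpar} has oscillation $|J|/8$, and $\Sigma_n=o(A_n)$. Hence there are positive numbers $e_n\to0$ such that
\[
\osc\Phi\le(1+e_n)\frac{|J|A_n}8\qquad\mbox{whenever }0<\eps\le\frac8{|J|A_n}.
\]
We choose
\[
\eps=\eps_n=\frac8{(1+e_n)|J|A_n}.
\]
Then $\eps\osc\Phi\le1$, and Lemma~\ref{Lpar} shows that $\Lambda_{n,\eps_n}$ converges uniformly to
\begin{equation}\label{limit}
\Lambda(t)=(-1)^n\sgn(J)\Big(4t(1-t)-\frac23\Big).
\end{equation}

We next construct the competitor. The function $\lambda=\eps(\sup\Phi-\Phi)$ takes values in $[0,1]$. By \eqref{marg}, the measure $\pi[\lambda,\alpha]$ has the marginals $1-\eps b_\eps+\eps\rho$ and $1$. On its support, $\Delta\le|\alpha-\theta|\le Q^{-2}$. We modify it in three steps.

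First, apply to $x$ the monotone map of $[0,1]$ that carries the density $1-\eps b_\eps+\eps\rho$ to $1-\eps b_\eps$. The two distribution functions differ by at most $C\eps Q^{-2}$, by \eqref{Phi}, and $1-\eps b_\eps\ge1/2$ for large $n$. So no point moves by more than $CQ^{-2}$. Second, multiply the measure by $g_\eps$. Its marginals are now exactly $f_\eps$ and $g_\eps$. Third, if $K_n<\infty$, average it over the rotations of $z$ by angles in $[0,2/K_n]$. This preserves both marginals, since $g_\eps$ is constant. It produces a density bounded by $K_n\|f_\eps\|_\infty/2\le K_n$.

The resulting measure is admissible, and $\Delta\le C(Q^{-2}+K_n^{-1})$ on its support. By Lemma~\ref{Lsq}(i) and \eqref{comp}, every minimizer $\pi^n$ therefore satisfies
\[
E^{\eps_n}(\pi^n)\le C\big(Q^{-2}+K_n^{-1}\big)^2 .
\]
Here $q/Q\to0$ and $qQ/K_n\le Cq^2/(\eps_nK_n)\to0$, so \eqref{small} holds. The function \eqref{limit} has oscillation one. Its minimum is $-2/3$ if $(-1)^nJ>0$, and $-1/3$ otherwise. Lemma~\ref{Lrig} completes the proof.
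\end{proof}

\section{Proof of the smoothness threshold}\label{S5}

In this section $b_\eps=\varphi$, and $E^\eps$ is given by \eqref{Equad}.

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
We solve $\Phi(x+\theta)-\Phi(x)=\varphi(x)$ by R\"ussmann's small divisor argument \cite{Russmann}. Fix $s$ with $\tau<s<r$. Since convergents are best approximations, $\dist(l\theta,\Z)\ge|\delta_n|\ge C^{-1}|l|^{-s}$ for $q_n\le|l|<q_{n+1}$. The points $l\theta\in\T$ with $|l|<2N$ are thus separated by at least $C^{-1}N^{-s}$, whence
\[
\sum_{0<|l|<2N}\dist(l\theta,\Z)^{-2}\le CN^{2s}.
\]
As $\varphi\in C^r(\T)$, we also have $\sum_{|l|\ge N}|\hat\varphi(l)|^2\le CN^{-2r}$. By the Cauchy--Schwarz inequality,
\[
\sum_{N\le|l|<2N}\frac{|\hat\varphi(l)|}{|e^{2\pi il\theta}-1|}\le CN^{s-r}.
\]
Summing over dyadic $N$ shows that the Fourier series of $\Phi$ converges absolutely.

For $\eps\osc\Phi\le1$, the minimum of $E^\eps$ is therefore zero. By \eqref{marg}, it is attained exactly at the measures $\pi[\kappa-\eps\Phi,\theta]$, where the constant $\kappa$ ranges over $[\eps\max\Phi,\,1+\eps\min\Phi]$. This set lies within $O(\eps)$ of $\{\pi_\lambda:0\le\lambda\le1\}$ in the distance $d_H$.
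\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b)]
Choose countably many real trigonometric polynomials $\Lambda$, with mean zero and oscillation one, such that the numbers $-\min\Lambda$ are dense in $[0,1]$. List them as $\Lambda_1,\Lambda_2,\dots$, repeating each infinitely often. Fix positive exponents $r_j<\tau$ increasing to $\tau$. For indices $n_1<n_2<\dots$ to be chosen, set
\[
\varphi_j(x)=-j!\,\big[\Lambda_j(q_{n_j}x+\delta_{n_j})-\Lambda_j(q_{n_j}x)\big].
\]
For $i\le j$ we have $\|\varphi_j\|_{C^{r_i}}\le C_j\,q_{n_j}^{r_j}/q_{n_j+1}$. Since $r_j<\tau$, this bound can be made arbitrarily small by a suitable, arbitrarily large choice of $n_j$. We may thus choose $n_j$ inductively so that, for $j\ge2$, the number $q_{n_j}$ exceeds the degree of $\varphi_1+\dots+\varphi_{j-1}$ and
\[
\max_{i\le j}\|\varphi_j\|_{C^{r_i}}\le\frac{2^{-j}}{q_{n_{j-1}}q_{n_{j-1}+1}} .
\]
Then $\varphi=\sum\varphi_j$ has mean zero and belongs to $C^r(\T)$ for every $r<\tau$.

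Let $n=n_j$ and $\eps=1/(1!+\dots+j!)$, so that $\eps\,j!\to1$. The function $\eps\sum_{i\le j}i!\,\Lambda_i(q_{n_i}x)$ has oscillation at most one. Adding a constant, we obtain a function $\lambda$ with values in $[0,1]$. By \eqref{marg}, the first marginal of $\pi[\lambda,\theta]$ is $1-\eps\varphi+\eps\rho$, where $\rho=\sum_{i>j}\varphi_i$ satisfies $|\rho|\le1/(qQ)$. Hence the minimum of $E^\eps$ is at most $\eps(qQ)^{-2}/2$, and all minimizers satisfy \eqref{small}.

It remains to compute the profile. For $i<j$ we have $R_q\varphi_i=0$, by the condition on the degrees. The term $\varphi_j$ contributes
\[
\frac{\eps\,j!}{\delta}\int_t^{t+\delta}\Lambda_j
\]
to $\Lambda_{n,\eps}(t)$, and the contribution of $\rho$ is at most $\eps\|\rho\|_\infty/|\delta|\le2\eps$ in modulus. Along the indices $j$ for which $\Lambda_j$ is a given polynomial $\Lambda$, the profiles thus converge uniformly to $\Lambda$. By Lemma~\ref{Lrig}, every choice of minimizers converges to $\pi_{-\min\Lambda}$ along this sequence. This proves the claim for a dense set of parameters in $[0,1]$. The weak topology is metrizable on bounded sets of measures, so a diagonal argument gives the remaining ones.
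\end{proof}

\end{document}
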